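\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{Rq}[theo]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Extraction with a fixed block]{The worst case of extraction with a fixed block, up to one matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given $n\times n$ positive semidefinite matrices $B,B_1,\ldots,B_m$ with invertible sum $A$, one wants to keep $B$ and $k$ of the $B_i$ while increasing the trace of the inverse as little as possible. For every prescribed spectrum of $A^{-1}B$ and every $k$ with $n-\rank B\le k<m$, we show that the worst-case constant lies between two consecutive terms of an explicit sequence, and within a factor $3$ of the larger one. The lower bound uses matrices $B_i$ of rank at most one and a suitably chosen $A$. The upper bound holds for arbitrary ranks. We also find the exact constant in Youssef's fixed block theorem when $\Tr(A^{-1}B)\le n-1$, and the exact constant for completing a block of independent columns to a basis.
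\end{abstract}

\maketitle

\section{Introduction}

All matrices are real. We write $\Vert\cdot\Vert_{\rm HS}$ for the Hilbert-Schmidt norm, $\preceq$ for the positive semidefinite order, and $[m]=\{1,\ldots,m\}$. The columns of $U$ indexed by $\sigma$ form the matrix $U_\sigma$, while $L[T]$ is the principal submatrix of a square matrix $L$ indexed by $T$. The standard basis vectors are denoted by $\chi_i$. The $j$-th elementary symmetric polynomial is $e_j$, with $e_0=1$, and $e_j=0$ if $j$ is negative or exceeds the number of variables. For a singular matrix, the trace of the inverse is $+\infty$.

Let $U$ be an $n\times m$ matrix of rank $n$ and let $n\le k\le m$. One can always keep $k$ columns of $U$ while multiplying $\Tr (UU^t)^{-1}$ by at most $(m-n+1)/(k-n+1)$. See de Hoog-Mattheij \cite{dHM}, Avron-Boutsidis \cite{AB} and, for $k=n$, Gluskin-Olevskii \cite{GO}. This factor is optimal (see \cite[Section 1.4.2]{KO1}). Youssef \cite{Y} extended the result to summands of any rank, in the presence of a part which has to be kept. To describe his setting, call \emph{family} a list $B,B_1,\ldots,B_m$ of $n\times n$ positive semidefinite matrices whose sum $A$ is invertible, and put $A_\sigma=B+\sum_{i\in\sigma}B_i$. One looks for $\sigma\subset[m]$ of size $k$ such that
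\begin{equation}\label{goal}
\Tr\left(A_\sigma^{-1}\right)\le \Tr\left(A^{-1}\right)+K\cdot\left[\Tr\left(A^{-1}\right)-\Tr\left(A^{-2}B\right)\right].
\end{equation}

\begin{theo}[Youssef]\label{youssef}
Consider a family and let $d=n-\Tr(A^{-1}B)$. For every integer $k$ with $d\le k\le m$, some $\sigma$ of size $k$ satisfies \eqref{goal} with $K=\frac{m-k}{k-d+1}$.
\end{theo}

For summands of rank one, more has been proved since. Xie-Xu \cite{XX} used interlacing families to reach every $k\ge n-\rank B$. Derezi\'nski-Warmuth \cite{DW} and Derezi\'nski-Liang-Mahoney \cite{DLM} obtained bounds in terms of effective dimensions, with $B$ playing the role of a regularizer or a prior. Kozyrev-Osinsky \cite{KO2} computed the effect of already selected columns in order to derandomize volume sampling. The optimality discussion in \cite{XX} concerns $B=0$, and we know of no earlier lower bound which takes the fixed block into account.

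We ask how small $K$ can be made once the whole spectrum of $A^{-1}B$ is known. This spectrum lies in $[0,1]$. Define the \emph{profile} $\lambda=(\lambda_1\le\cdots\le\lambda_m)$ of a family as the list of the $m$ smallest eigenvalues of $A^{-1}B$, completed by $m-n$ ones if $n<m$. Let $K_k(\lambda)$ be the least $K$ such that every family with profile $\lambda$, in any dimension, has a set $\sigma$ of size $k$ satisfying \eqref{goal}. If $\lambda$ has at most $k$ zero entries and $k\le m$, put
$$
\Phi_k(\lambda)=\frac{e_{m-k-1}(\lambda_2,\ldots,\lambda_m)}{e_{m-k}(\lambda_1,\ldots,\lambda_m)}.
$$
Our main result locates $K_k(\lambda)$ for every profile.

\begin{theo}\label{main}
Let $0\le\lambda_1\le\cdots\le\lambda_m\le1$ with $\lambda_1<1$. Let $p$ be the number of zero entries of $\lambda$ and let $p\le k<m$. Then
$$
\max\left\{\Phi_{k+1}(\lambda),\ \tfrac13\Phi_k(\lambda)\right\}\le K_k(\lambda)\le\Phi_k(\lambda).
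$$
Moreover $K_k(\lambda)=\Phi_k(\lambda)$ in each of the following cases:
\begin{itemize}
\item[(a)] $k=p$;
\item[(b)] $k=m-1$;
\item[(c)] $\lambda_1=0$ and at most one entry of $\lambda$ lies strictly between $0$ and $1$.
\end{itemize}
All the lower bounds hold already for matrices $B_i$ of rank at most one, in any fixed dimension $n\ge\#\{i:\lambda_i<1\}$.
\end{theo}

Thus no method can guarantee with $k$ matrices a better constant than the one which $\Phi$ guarantees with $k+1$. The theorem also shows that allowing arbitrary ranks costs at most one extra matrix in the worst case. The excluded cases are trivial: $\lambda_1=1$ means $B=A$, and for $k<p$ summands of rank one cannot make $A_\sigma$ invertible.

The upper bound is the trace of a matrix inequality.

\begin{theo}\label{upper}
Consider a family with profile $\lambda$, and let $n-\rank B\le k<m$. There is a random set $\sigma$ of size $k$ such that $A_\sigma$ is almost surely invertible and
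$$
\E\, A_\sigma^{-1}\preceq A^{-1}+\Phi_k(\lambda)\,A^{-1}(A-B)A^{-1}.
$$
\end{theo}

For summands of rank one, Theorem~\ref{upper} is a known computation for volume sampling, up to a change of variables: $\Phi_k$ is the quantity $\epsilon_1$ of Belhadji-Bardenet-Chainais \cite[Theorem 1]{BBC} for the spectrum $(1/\lambda_i)$; see also \cite{RK}. Our contribution to the upper bound is that the same constant serves for all ranks and all dimensions.

The main example behind the lower bound is built from a rank one perturbation of a diagonal matrix. Perturbations of the identity are the classical examples in column selection \cite{DR,GS}. Here the diagonal and the perturbation are both fitted to the profile. In the related problem of quadrature, lower bounds for a prescribed spectrum, with constant factors in the error and in the number of nodes, can be found in \cite{KV}.

We do not determine $K_k(\lambda)$ exactly for all $k$ and $\lambda$. Also, the worst case is taken over $A$ as well, and our examples for \eqref{goal} have an ill-conditioned $A$. We make no claim about the best constant in \eqref{goal} under the additional condition $A=\Id$; see however Remark~\ref{congruence}.

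Section 2 contains the consequences for Theorem~\ref{youssef} and for the extraction of a basis. The examples are constructed in Section 3, and Theorem~\ref{upper} is proved in Section 4. Two inequalities for symmetric polynomials are left to the Appendix.

\section{Derived results}

We begin with the number of matrices needed to reach a given constant. For $t\ge0$, set
$$
D(t)=\sum_{i=2}^m\frac1{1+t\lambda_i}.
$$

\begin{coro}\label{count}
Let $\lambda$ and $k$ be as in Theorem~\ref{main} and let $t>0$. Then
$$
K_k(\lambda)\ge\frac t{1+\lambda_1t}\ \text{ if }k\le D(t),\qquad
K_k(\lambda)\le\frac t{1+\lambda_1t}\ \text{ if }k\ge D(t)+1.
$$
\end{coro}

\begin{proof}
The first assertion follows from Lemmas~\ref{transfer} and~\ref{construction} below. For the second, Lemma~\ref{mode} gives $\Phi_k(\lambda)=t_k/(1+\lambda_1t_k)$ with $D(t_k)\ge k-1\ge D(t)$. Here $m\ge2$ and $\lambda_m>0$, so $D$ is strictly decreasing. Hence $t_k\le t$, and Theorem~\ref{main} applies.
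\end{proof}

As an illustration, let $n=k+1$, $m=2k$, and suppose that $A^{-1}B$ has eigenvalues $0,\frac1k,\ldots,\frac1k$. Then $d=k$, and Theorem~\ref{youssef} gives $K=k$. For fixed $c>0$ we have $D(c\sqrt k)=k+(c^{-1}-c)\sqrt k+O(1)$. The best constant is therefore $(1+o(1))\sqrt k$.

If only the trace of $A^{-1}B$ is known, the answer is exact.

\begin{coro}\label{trace}
Consider a family with $d=n-\Tr(A^{-1}B)>0$, and an integer $k$ with $d-1<k<m$. Put $\tau=\lceil d\rceil-d$, $j=k+1-\lceil d\rceil$ and $l=m-k$. Then some $\sigma$ of size $k$ satisfies \eqref{goal} with
\begin{equation}\label{psi}
K=\frac{l}{j+1}\cdot\frac{j+1+\tau(l-1)}{j+\tau l}.
\end{equation}
For all such $n,m,k,d$ with $1\le d\le n$, this constant is the best possible, even if the $B_i$ have rank at most one.
\end{coro}

\begin{proof}
We have $n-\rank B\le d<k+1$, so Theorem~\ref{upper} applies. The profile satisfies $\sum\lambda_i\ge m-d$, and $\Phi_k(\lambda)\le1/h(\lambda)$ where $h=e_l/e_{l-1}$. As $h$ is homogeneous of degree one, $h(\lambda)$ is at least the minimum of $h$ on the polytope
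$$
\Big\{x\in[0,1]^m:\ \sum x_i=m-d\Big\}.
$$
Since $m-d>l-1$, each point of this polytope has at least $l$ nonzero coordinates. The function $h$ is concave on the positive orthant by the Marcus-Lopes inequality \cite{ML}, hence on the polytope by continuity. Its minimum is thus attained at a vertex. Up to order there is only one vertex $\lambda^*$. It has $q=j+l-1$ entries equal to $1$, one entry $\tau$, and zeros elsewhere. Now
\begin{equation}\label{vertex}
\frac1{h(\lambda^*)}=\frac{\binom q{l-1}+\tau\binom q{l-2}}{\binom ql+\tau\binom q{l-1}}
=\frac{1+\tau\frac{l-1}{j+1}}{\frac jl+\tau},
\end{equation}
which is \eqref{psi}. If $d\ge1$, the smallest entry of $\lambda^*$ is $0$, so $1/h(\lambda^*)=\Phi_k(\lambda^*)$. Optimality follows from case (c) of Theorem~\ref{main}: the profile $\lambda^*$ has $\lceil d\rceil\le n$ entries below $1$, and the examples, described in Lemma~\ref{transfer}, have $\Tr(A^{-1}B)=n-d$.
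\end{proof}

In this notation the constant of Theorem~\ref{youssef} is $l/(j+\tau)$, and
$$
(j+1)(j+\tau l)-(j+\tau)\big(j+1+\tau(l-1)\big)=\tau(1-\tau)(l-1).
$$
So Corollary~\ref{trace} implies Theorem~\ref{youssef}, the cases $d=0$ and $k=m$ being trivial. For $1\le d\le k<m$, Youssef's constant is optimal exactly when $\Tr(A^{-1}B)$ is an integer or $k=m-1$.

\begin{Rq}
Our proofs do not use Theorem~\ref{youssef}, and they fill a gap in the argument given for it in the arXiv text of \cite{Y}. The induction there deduces $\Tr(A_0^{-2}B)\le\Tr(A_1^{-2}B)$ from $A_0^{-1}\preceq A_1^{-1}$. This implication can fail. For $B=\diag(1,0)$, $A_1=\diag(9,1)$ and $A_0=A_1+vv^t$ with $v=(3,1)^t$, the two traces are $13/729$ and $9/729$.
\end{Rq}

When the fixed block consists of $r$ independent columns, Theorem~\ref{youssef} produces a basis only if $\Tr(A^{-1}B)=r$. The next result produces one for every such block, with the optimal constant.

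\begin{coro}\label{basis}
Let $U$ be an $n\times M$ matrix of rank $n$, where $M>n$, and let $V=U_\nu$ consist of $r<n$ independent columns. Put $A=UU^t$ and $\kappa=\Tr\left(V^tA^{-1}V\right)^{-1}-r\ge0$. There is $\sigma\supset\nu$ of size $n$ such that
$$
\Vert U_\sigma^{-1}\Vert_{\rm HS}^2\le(M-n+1+\kappa)\cdot\Tr\left(A^{-1}\right).
$$
For every $n,M,r$ and every spectrum that $V^tA^{-1}V$ can have, the factor $M-n+1+\kappa$ is the best possible.
\end{coro}

\begin{proof}
Take $B=VV^t$, and let the $B_i$ be the matrices $uu^t$, where $u$ runs over the $m=M-r$ other columns. The nonzero eigenvalues of $A^{-1}B$ are those of $V^tA^{-1}V$. Since $\rank(A-B)\le m$, all eigenvalues below $1$ appear in the profile. Hence $p=n-r$ and
$$
\Phi_p(\lambda)=\sum_{i>p}\frac1{\lambda_i}=m-p+\kappa=M-n+\kappa.
$$
The bound follows from Theorem~\ref{main} with $k=p$, after dropping the term $\Tr(A^{-2}B)$. Conversely, take the families given by Lemmas~\ref{transfer} and~\ref{endpoints} for this profile. Factor $B$ with $r$ columns and each $B_i$ with one column to obtain $U$. As $\lambda_1=0$, \eqref{examples} shows that every basis containing the block has $\Vert U_\sigma^{-1}\Vert^2_{\rm HS}/\Tr(A^{-1})\ge1+\Phi_p(\lambda)/(1+n\varepsilon)$, where $\varepsilon>0$ is arbitrary.
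\end{proof}

\begin{Rq}
For the same task, the factor in \cite[Theorem 1.3]{XX} is at least $(n-r+1)(M-n+\kappa)$; see inequality (14) there. That theorem also covers the operator norm, which we do not consider.
\end{Rq}

\section{Proof of Theorem~\ref{main}}

We first rewrite the problem in terms of the discarded indices. Given a family, write $A^{-1/2}B_iA^{-1/2}=Y_iY_i^t$, where $Y_i$ has at least one column. Let $Y=[Y_1\cdots Y_m]$ have $N\ge m$ columns, and let $J_i\subset[N]$ index those of $Y_i$. Put
$$
L=\Id-Y^tY,\qquad J_\sigma=\bigcup_{i\in\sigma}J_i,\qquad T=[N]\setminus J_\sigma.
$$
Since $YY^t=\Id-A^{-1/2}BA^{-1/2}$, the matrix $L$ is positive semidefinite and its $m$ smallest eigenvalues form the profile.

Call $\sigma$ \emph{admissible} if $L[T]$ is invertible, and in that case let $R_\sigma(L)$ be $L[T]^{-1}$ extended by zeros to an $N\times N$ matrix. We have $A^{-1/2}A_\sigma A^{-1/2}=\Id-Y_TY_T^t$ and $L[T]=\Id-Y_T^tY_T$. So $A_\sigma$ is invertible exactly when $\sigma$ is admissible, and then the Woodbury formula gives
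\begin{equation}\label{woodbury}
A_\sigma^{-1}=A^{-1}+A^{-1/2}\,Y R_\sigma(L)Y^t\,A^{-1/2}.
\end{equation}
Lower bounds will come from test vectors in the identity
\begin{equation}\label{variational}
w^tR_\sigma(L)w=\max\left\{2\langle w,z\rangle-z^tLz:\ z\text{ vanishes on }J_\sigma\right\}.
\end{equation}

For the rest of this section, $\lambda$, $p$ and $k$ are as in Theorem~\ref{main}, $N=m$ and $J_i=\{i\}$. We say that $K\ge0$ is \emph{forced} if there are a symmetric $m\times m$ matrix $L$ with eigenvalues $\lambda$ and a unit vector $w$ with $Lw=\lambda_1w$, such that $w^tR_\sigma(L)w\ge K$ for every admissible $\sigma$ of size $k$.

\begin{lem}\label{transfer}
Suppose that $K$ is forced. Let $n\ge n_0=\#\{i:\lambda_i<1\}$ and $\varepsilon>0$. There is a family in dimension $n$, with all $B_i$ of rank at most one and $A^{-1}B=\diag(\lambda_1,\ldots,\lambda_{n_0},1,\ldots,1)$, such that every $\sigma$ of size $k$ satisfies
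\begin{equation}\label{examples}
\Tr\left(A_\sigma^{-1}\right)-\Tr\left(A^{-1}\right)\ge\frac{(1-\lambda_1)K}\varepsilon,
\end{equation}
while $\Tr(A^{-1})\le\frac1\varepsilon+n$ and $\Tr(A^{-1})-\Tr(A^{-2}B)\le\frac{1-\lambda_1}\varepsilon+n$. In particular $K_k(\lambda)\ge K$.
\end{lem}

\begin{proof}
Let $A=\diag(\varepsilon,1,\ldots,1)$ and define $B$ by the prescribed value of $A^{-1}B$. The last two estimates are then clear. Let $w=w^1,\ldots,w^m$ be orthonormal eigenvectors of $L$ for $\lambda_1,\ldots,\lambda_m$. Let $Y$ be the $n\times m$ matrix whose $j$-th row is $\sqrt{1-\lambda_j}\,(w^j)^t$ for $j\le n_0$, and zero for $j>n_0$. Then $Y^tY=\Id-L$ and $YY^t=\Id-A^{-1/2}BA^{-1/2}$. If $y_i$ are the columns of $Y$, the matrices $B_i=A^{1/2}y_iy_i^tA^{1/2}$ add up to $A-B$.

For admissible $\sigma$, \eqref{woodbury} shows that $A_\sigma^{-1}-A^{-1}$ is positive semidefinite, with first diagonal entry $\varepsilon^{-1}(1-\lambda_1)\,w^tR_\sigma(L)w$. This gives \eqref{examples}. For other $\sigma$ the left side of \eqref{examples} is infinite. Letting $\varepsilon\to0$ yields $K_k(\lambda)\ge K$.
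\end{proof}

The next lemma is the main construction. The vector $w$ is chosen so that the dependence on $\sigma$ cancels in the estimate.

\begin{lem}\label{construction}
If $t\ge0$ and $D(t)\ge k$, then $t/(1+\lambda_1t)$ is forced.
\end{lem}

\begin{proof}
For $i\in[m]$ put
$$
\delta_i=\lambda_{\min(i+1,m)},\qquad g_i=\frac1{1+t\delta_i},\qquad w_i=g_i\sqrt{\delta_i}.
$$
Then $\sum g_i\ge D(t)\ge k$, and $w\ne0$ because $\lambda_m>0$. Let $\Delta=\diag(\delta_i)$ and $H=\Delta-\lambda_1\Id\succeq0$. Define
$$
H'=H-\frac{Hww^tH}{w^tHw},
$$
with $H'=H$ if $Hw=0$. We have $0\preceq H'\preceq H$ and $H'w=0$. So the smallest eigenvalue of $L'=\lambda_1\Id+H'$ is $\lambda_1$, with eigenvector $w$. As $\Delta-L'$ has rank at most one, interlacing shows that the $(i+1)$-th smallest eigenvalue of $L'$ is at least $\delta_i=\lambda_{i+1}$ for $i<m$. Lowering the eigenvalues of $L'$ on $w^\perp$, we obtain a matrix $L$ with eigenvalues $\lambda$ such that
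$$
Lw=\lambda_1w,\qquad 0\preceq L\preceq L'\preceq\Delta.
$$

Let $\sigma$ be admissible for $L$ and of size $k$. For $i\notin\sigma$ we have $\delta_i\ge L_{ii}>0$. Define $z_i=\delta_i^{-1/2}$ for $i\notin\sigma$ and $z_i=0$ for $i\in\sigma$, and let $y=z-tw$. Using $t\delta_ig_i=1-g_i$, we find
$$
Q:=2\langle w,z\rangle-t\Vert w\Vert^2=\sum_{i\le m}g_i^2-2\sum_{i\in\sigma}g_i+\sum_{i\le m}g_i.
$$
Moreover $\sqrt{\delta_i}\,y_i$ equals $g_i$ for $i\notin\sigma$ and $g_i-1$ for $i\in\sigma$. Therefore
$$
y^t\Delta y=\sum_{i\le m}g_i^2-2\sum_{i\in\sigma}g_i+k\le Q.
$$
Since $H'w=0$ and $\Vert z\Vert^2-\Vert y\Vert^2=tQ$, it follows that
$$
z^tLz\le\lambda_1\Vert z\Vert^2+y^tH'y\le\lambda_1\left(\Vert z\Vert^2-\Vert y\Vert^2\right)+y^t\Delta y\le(1+\lambda_1t)\,Q.
$$
With the test vector $z/(1+\lambda_1t)$, \eqref{variational} gives
$$
w^tR_\sigma(L)w\ge\frac{2\langle w,z\rangle-Q}{1+\lambda_1t}=\frac t{1+\lambda_1t}\,\Vert w\Vert^2.
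$$
It remains to normalize $w$.
\end{proof}

We now use the standard fact that a symmetric matrix of trace zero has zero diagonal in some orthonormal basis. To see this, choose a unit vector on which the quadratic form vanishes, and repeat on its orthogonal complement.

\begin{lem}\label{endpoints}
The number $1/(\lambda_1+\cdots+\lambda_{k+1})$ is forced. If $k=p$, then $\Phi_p(\lambda)$ is forced.
\end{lem}

\begin{proof}
Let $s=\lambda_1+\cdots+\lambda_{k+1}>0$. Take $L_0$ with eigenvalues $\lambda_1,\ldots,\lambda_{k+1}$ and a unit eigenvector $w$ for $\lambda_1$. As $L_0-sww^t$ has trace zero, we may assume that $(L_0)_{ii}=sw_i^2$ for all $i\le k+1$. Let $L=L_0\oplus\diag(\lambda_{k+2},\ldots,\lambda_m)$ and extend $w$ by zeros. An admissible $\sigma$ of size $k$ misses some $i\le k+1$, and then $L_{ii}>0$. Testing \eqref{variational} on multiples of $\chi_i$ gives $w^tR_\sigma(L)w\ge w_i^2/L_{ii}=1/s$.

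This also proves the second assertion for $p=0$, since $\Phi_0(\lambda)=1/\lambda_1$. Let $k=p\ge1$, so that $\Phi:=\Phi_p(\lambda)=\sum_{i>p}1/\lambda_i$. Take now $L_0$ with eigenvalues $0,\lambda_{p+1},\ldots,\lambda_m$, a unit vector $w$ in its kernel, and let $L_0^+$ be its pseudoinverse. As $L_0^+-\Phi ww^t$ has trace zero, we may assume that $(L_0^+)_{ii}=\Phi w_i^2$ for all $i$. Let $L$ be the direct sum of $L_0$ and a zero matrix of size $p-1$.

An admissible $\sigma$ of size $p$ consists of the indices of the zero matrix and one index $i$ of $L_0$. We have $w_i\ne0$, for otherwise $w$ would give a vector in the kernel of $L[T]$. The vector $z=\Phi w-L_0^+\chi_i/w_i$ vanishes on $\sigma$, and $\langle w,z\rangle=z^tLz=\Phi$. By \eqref{variational}, $w^tR_\sigma(L)w\ge\Phi$.
\end{proof}

\begin{lem}\label{onefraction}
If $\lambda_1=0$ and at most one entry of $\lambda$ lies in $(0,1)$, then $\Phi_k(\lambda)$ is forced.
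\end{lem}

\begin{proof}
The profile consists of $p\ge1$ zeros, an entry $\tau\in(0,1]$ and $q\ge0$ ones. Put $l=m-k$ and $j=k-p$, so that $q+1=j+l$. If $l=1$, then $\Phi_k(\lambda)=1/\sum\lambda_i$ and Lemma~\ref{endpoints} applies. Assume $l\ge2$, and set $a=j/l$ and $b=(l-1)/(j+1)$. The computation \eqref{vertex} gives $\Phi:=\Phi_k(\lambda)=(1+\tau b)/(a+\tau)$. Since $ab<1$, we have $\Phi>b$. We can therefore define $s,c\in(0,1)$ by
\begin{equation}\label{angle}
s^2=\frac{\tau(\Phi-b)}{1+\tau\Phi}=\frac{1-a\Phi}{1+\tau\Phi},\qquad c^2=1-s^2.
\end{equation}
In $\mathbb R^{q+2}$, let $u=(q+1)^{-1/2}(1,\ldots,1,0)^t$ and $\chi=\chi_{q+2}$. Put
$$
w=cu+s\chi,\qquad v=c\chi-su,\qquad L_0=\Id-uu^t-\chi\chi^t+\tau vv^t.
$$
Then $L_0$ has eigenvalues $0,\tau,1,\ldots,1$ and $L_0w=0$. Let $L$ be the direct sum of $L_0$ and a zero matrix of size $p-1$.

If $\sigma$ is admissible and of size $k$, its complement $T$ consists of $l$ indices of $L_0$. Let $f$ be the multiple of the indicator vector of $T\cap[q+1]$ for which $\langle f,u\rangle=1$.

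If $q+2\notin T$, then $\Vert f\Vert^2=1+a$. Testing \eqref{variational} on multiples of $f$ and using \eqref{angle}, we get
$$
w^tR_\sigma(L)w\ge\frac{\langle w,f\rangle^2}{f^tL_0f}=\frac{c^2}{a+\tau s^2}=\Phi.
$$

If $q+2\in T$, then $\Vert f\Vert^2=1+1/b$. The vector $f'=f+(s/c)\chi$ is orthogonal to $v$. Hence $f'^tL_0\chi=0$, $f'^tL_0f'=1/b$ and $\chi^tL_0\chi=\tau c^2$. Also $\langle w,f'\rangle=1/c$ and $\langle w,\chi\rangle=s$. Testing on the span of $f'$ and $\chi$ and using \eqref{angle} again, we get
$$
w^tR_\sigma(L)w\ge\frac b{c^2}+\frac{s^2}{\tau c^2}=\Phi.
$$
In both cases the required bound holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
A family with profile $\lambda$ has $n-\rank B=p$, because $p<m$. The upper bound thus follows by taking traces in Theorem~\ref{upper}.

By Lemma~\ref{transfer}, it is enough to show that each claimed lower bound is forced. Lemma~\ref{mode} provides $t_{k+1}\ge0$ with $D(t_{k+1})\ge k$ and $\Phi_{k+1}(\lambda)=t_{k+1}/(1+\lambda_1t_{k+1})$. So $\Phi_{k+1}(\lambda)$ is forced, by Lemma~\ref{construction}. The number $1/(\lambda_1+\cdots+\lambda_{k+1})$ is forced by Lemma~\ref{endpoints}. By Lemma~\ref{three}, the larger of these two numbers is at least $\Phi_k(\lambda)/3$. Cases (a) and (b) follow from Lemma~\ref{endpoints}, since $\Phi_{m-1}(\lambda)=1/\sum\lambda_i$. Case (c) is Lemma~\ref{onefraction}.
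\end{proof}

\begin{Rq}\label{congruence}
The inequality of Theorem~\ref{upper} is invariant under congruence. Any pair $0\preceq B\preceq A$ with $A$ invertible, profile $\lambda$ and $\rank(A-B)\le m$ is congruent to the pair in Lemma~\ref{transfer}. Comparing first diagonal entries there, we see that for \emph{every} such pair, including those with $A=\Id$, some decomposition of $A-B$ prevents the coefficient in Theorem~\ref{upper} from going below the lower bounds of Theorem~\ref{main}. The ill-conditioning of $A$ only serves to make one direction dominate the trace.
\end{Rq}

\section{Proof of Theorem~\ref{upper}}

We return to a general partition of $[N]$ into nonempty blocks $J_1,\ldots,J_m$. For summands of rank one, volume sampling can be realized as a determinantal sample together with uniformly chosen indices; see \cite{DLM} and the discussion in \cite{KO2}. We shall instead take all the blocks met by a determinantal sample, and add uniformly chosen blocks. The resulting law is controlled by negative association, in the following form due to Lyons \cite[Theorem 8.1]{Ly}, which builds on work of Feder-Mihail \cite{FM}.

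\begin{theo}[Lyons]\label{NA}
Let $G$ be a positive semidefinite matrix indexed by a finite set $\Omega$. Let $Z$ be a random subset of $\Omega$ with $\mathbb P(Z=X)$ proportional to $\det G[X]$. If $f$ and $g$ are increasing functions of $Z$ which depend on disjoint parts of $\Omega$, then $\E fg\le\E f\cdot\E g$.
\end{theo}

Here the empty determinant is $1$, and the law of $Z$ is the determinantal measure with kernel $G(\Id+G)^{-1}$. For $0\le k<m$ and $\gamma\in\mathbb R^N$, define
$$
c_j=\binom{m-j}{k-j}\quad(0\le j\le k),\qquad F(\gamma)=\sum_{j=0}^kc_j\,e_j(\gamma).
$$

\begin{lem}\label{blocks}
Let $\Gamma=\sum_{a\le N}\gamma_au_au_a^t$, where $\gamma_a\ge0$ and $(u_a)$ is an orthonormal basis of $\mathbb R^N$. Let $S_\sigma$ be the inverse of $(\Id+\Gamma)[J_\sigma]$, extended by zeros. There is a random set $\sigma\subset[m]$ of size $k$ such that
$$
\E\,S_\sigma\succeq\sum_{a\le N}\frac{\partial_aF(\gamma)}{F(\gamma)}\,u_au_a^t.
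$$
\end{lem}

\begin{proof}
For $X\subset[N]$, let $b(X)\le|X|$ be the number of blocks that $X$ meets. Put $\varphi(X)=c_{|X|}/c_{b(X)}$ if $|X|\le k$, and $\varphi(X)=0$ otherwise. The ratios $\rho_j=c_{j+1}/c_j=(k-j)/(m-j)$ are at most $1$ and decrease with $j$. Adding a point to a set $X$ with $|X|<k$ multiplies $\varphi(X)$ by either $\rho_{|X|}$ or $\rho_{|X|}/\rho_{b(X)}$. Hence $\varphi$ is nonincreasing.

A set $X$ with $|X|\le k$ lies in exactly $c_{b(X)}$ of the sets $J_\sigma$ with $|\sigma|=k$. So every function $\psi$ satisfies
\begin{equation}\label{double}
\sum_{|\sigma|=k}\ \sum_{X\subset J_\sigma}\varphi(X)\psi(X)=\sum_{|X|\le k}c_{|X|}\psi(X).
\end{equation}
In particular, the positive weights $\omega_\sigma=\sum_{X\subset J_\sigma}\varphi(X)\det\Gamma[X]$ add up to $F(\gamma)$. We choose $\sigma$ with probability $\omega_\sigma/F(\gamma)$.

Fix $x\in\mathbb R^N$. Let $G$ be the Gram matrix of the vectors $v_0=x$ and $v_a=\Gamma^{1/2}\chi_a$, $a\in[N]$. For $X\subset[N]$ we have $G[X]=\Gamma[X]$, and we take $\psi(X)=\det G[X\cup\{0\}]$. For $J\subset[N]$ and $s\ge0$, let $W=\Id+s\sum_{a\in J}v_av_a^t$. Expanding $\det W$ and $\det(W+xx^t)$ in principal minors gives
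\begin{equation}\label{minors}
\sum_{X\subset J}s^{|X|}\det\Gamma[X]=\det W,\qquad
\sum_{X\subset J}s^{|X|}\psi(X)=\det W\cdot x^tW^{-1}x.
\end{equation}
For $J=[N]$ we have $W=\Id+s\Gamma$, and comparing coefficients of $s^j$ yields
\begin{equation}\label{coefficients}
\sum_{|X|=j}\psi(X)=\sum_{a\le N}\langle x,u_a\rangle^2\big(e_j(\gamma)-\gamma_a\partial_ae_j(\gamma)\big).
\end{equation}

Now fix $\sigma$. Apply Theorem~\ref{NA} on $\Omega=J_\sigma\cup\{0\}$ to the function $-\varphi(Z\setminus\{0\})$ and the indicator of $\{0\in Z\}$. After clearing denominators, it reads
$$
\Big(\sum_{X\subset J_\sigma}\varphi(X)\psi(X)\Big)\Big(\sum_{X\subset J_\sigma}\det\Gamma[X]\Big)\ge\omega_\sigma\sum_{X\subset J_\sigma}\psi(X).
$$
For $J=J_\sigma$ and $s=1$, the Woodbury formula gives $W^{-1}=\Id-\Gamma^{1/2}S_\sigma\Gamma^{1/2}$. By \eqref{minors}, the last inequality therefore becomes
$$
\omega_\sigma\left(\Vert x\Vert^2-x^t\Gamma^{1/2}S_\sigma\Gamma^{1/2}x\right)\le\sum_{X\subset J_\sigma}\varphi(X)\psi(X).
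$$
Summing over $\sigma$ and using \eqref{double} and \eqref{coefficients}, we obtain
$$
x^t\,\Gamma^{1/2}\,(\E S_\sigma)\,\Gamma^{1/2}x\ge\sum_{a\le N}\gamma_a\frac{\partial_aF(\gamma)}{F(\gamma)}\langle x,u_a\rangle^2.
$$
The law of $\sigma$ does not depend on $x$, so the lemma follows when $\Gamma$ is invertible. In general, apply this to $\Gamma+\varepsilon\Id$ and let $\varepsilon\to0$. The weights and the matrices $S_\sigma$ are continuous in $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
We have $A^{-1/2}YY^tA^{-1/2}=A^{-1}(A-B)A^{-1}$. By \eqref{woodbury}, it is enough to prove the following. If $L\succeq0$ and the list $\lambda$ of its $m$ smallest eigenvalues has at most $k$ zeros, then some random admissible $\sigma$ of size $k$ satisfies
\begin{equation}\label{claim}
\E\,R_\sigma(L)\preceq\Phi_k(\lambda)\,\Id.
\end{equation}

Suppose first that $L$ is invertible. Lower to $\lambda_m$ all the eigenvalues of $L$ which exceed it. This leaves $\lambda$ unchanged and increases every $R_\sigma(L)$. Both sides of \eqref{claim} are homogeneous of degree $-1$, so we may also assume $\lambda_m=1$. Put $\mu_a=1/\lambda_a$ for $a\le m$. Then $L^{-1}=\Id+\Gamma$, where $\Gamma\succeq0$ has eigenvalues $\gamma_a=\mu_a-1$ for $a\le m$, and $\gamma_a=0$ for $a\ge m$. The Schur complement formula gives
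$$
R_\sigma(L)=L^{-1}-L^{-1}S_\sigma L^{-1}.
$$

On vectors supported in $[m]$, the polynomial $F$ coincides with $e_k(1+\gamma_1,\ldots,1+\gamma_m)$. Let a superscript $(a)$ indicate deletion of the $a$-th entry. Then $F(\gamma)=e_k(\mu)$, and $\partial_aF(\gamma)=e_{k-1}(\mu^{(a)})$ for $a\le m$. For $a>m$ we have $\gamma_a=\gamma_m$, so $\partial_aF(\gamma)=\partial_mF(\gamma)$ by symmetry. With $\sigma$ as in Lemma~\ref{blocks}, $\E R_\sigma(L)$ is thus dominated by a matrix whose eigenvalues are among the numbers
$$
\mu_a-\mu_a^2\,\frac{e_{k-1}(\mu^{(a)})}{e_k(\mu)}=\frac{\mu_a\,e_k(\mu^{(a)})}{e_k(\mu)}=\frac{e_{m-k-1}(\lambda^{(a)})}{e_{m-k}(\lambda)},\qquad a\le m.
$$
The largest of them occurs for $a=1$ and equals $\Phi_k(\lambda)$. This proves \eqref{claim} for invertible $L$.

If $L$ is singular, apply \eqref{claim} to $L+\varepsilon\Id$, and let $\varepsilon\to0$ along a sequence for which the laws of $\sigma$ converge. The right side tends to the finite limit $\Phi_k(\lambda)\Id$. If a set $\sigma$ has positive limiting probability, then $R_\sigma(L+\varepsilon\Id)$ stays bounded, so $\sigma$ is admissible for $L$. We discard the other terms, which are positive semidefinite, and pass to the limit.
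\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. \emph{SIAM J. Matrix Anal. Appl.}, 34:1464--1499, 2013.

\bibitem{BBC} A. Belhadji, R. Bardenet and P. Chainais. Kernel interpolation with continuous volume sampling. In \emph{Proc. ICML}, 2020. arXiv:2002.09677.

\bibitem{Da} J. N. Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 35:1317--1321, 1964.

\bibitem{dHM} F. R. de Hoog and R. M. M. Mattheij. Subset selection for matrices. \emph{Linear Algebra Appl.}, 422:349--359, 2007.

\bibitem{DLM} M. Derezi\'nski, F. Liang and M. W. Mahoney. Bayesian experimental design using regularized determinantal point processes. In \emph{Proc. AISTATS}, 2020.

\bibitem{DW} M. Derezi\'nski and M. K. Warmuth. Reverse iterative volume sampling for linear regression. \emph{J. Mach. Learn. Res.}, 19, 2018. arXiv:1806.01969.

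\bibitem{DR} A. Deshpande and L. Rademacher. Efficient volume sampling for row/column subset selection. In \emph{Proc. FOCS}, 2010. arXiv:1004.4057.

\bibitem{FM} T. Feder and M. Mihail. Balanced matroids. In \emph{Proc. STOC}, 1992.

\bibitem{GO} E. Gluskin and A. Olevskii. Invertibility of sub-matrices and the octahedron width theorem. \emph{Israel J. Math.}, 186:61--68, 2011.

\bibitem{GS} V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. In \emph{Proc. SODA}, 2012. arXiv:1104.1732.

\bibitem{KO1} I. Kozyrev and A. Osinsky. Subset selection for matrices in spectral norm. arXiv:2507.20435, 2025.

\bibitem{KO2} I. Kozyrev and A. Osinsky. Subset selection for matrices by volume sampling. arXiv:2610.08576, 2026.

\bibitem{KV} D. Krieg and J. Vyb\'{\i}ral. New lower bounds for the integration of periodic functions. \emph{J. Fourier Anal. Appl.}, 29, 2023.

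\bibitem{Ly} R. Lyons. Determinantal probability measures. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.}, 98:167--212, 2003.

\bibitem{ML} M. Marcus and L. Lopes. Inequalities for symmetric functions and Hermitian matrices. \emph{Canad. J. Math.}, 9:305--312, 1957.

\bibitem{RK} A. Rodomanov and D. Kropotov. A randomized coordinate descent method with volume sampling. \emph{SIAM J. Optim.}, 30, 2020. arXiv:1904.04587.

\bibitem{XX} J. Xie and Z. Xu. Subset selection for matrices with fixed blocks. arXiv:1903.06350, 2019.

\bibitem{Y} P. Youssef. Extracting a basis with fixed block inside a matrix. arXiv:1401.6434, 2014.

\end{thebibliography}

\section{Appendix}

Let $\lambda$ and $p$ be as in Theorem~\ref{main}, and write $\lambda'=(\lambda_2,\ldots,\lambda_m)$. Both lemmas use Newton's inequalities, which imply that the elementary symmetric polynomials of nonnegative numbers form a log-concave sequence. The first lemma is a form of Darroch's relation \cite{Da} between the mean and the mode of a sum of independent Bernoulli variables.

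\begin{lem}\label{mode}
For $\max(p,1)\le k\le m$, let $t_k=e_{m-k-1}(\lambda')/e_{m-k}(\lambda')$. Then
$$
\Phi_k(\lambda)=\frac{t_k}{1+\lambda_1t_k}\qquad\text{and}\qquad D(t_k)\ge k-1.
$$
\end{lem}

\begin{proof}
Let $l=m-k$. At least $l$ entries of $\lambda'$ are positive, so $t_k$ is well defined. The first identity follows from $e_l(\lambda)=e_l(\lambda')+\lambda_1e_{l-1}(\lambda')$.

Fix $i\ge2$, and let $f_j$ be the $j$-th elementary symmetric polynomial of $\lambda'$ with $\lambda_i$ removed. Then $t_k=(f_{l-1}+\lambda_if_{l-2})/(f_l+\lambda_if_{l-1})$. From $f_lf_{l-2}\le f_{l-1}^2$ we get $t_kf_l\le f_{l-1}$, and hence
$$
\frac{t_k\lambda_i}{1+t_k\lambda_i}\le\frac{\lambda_if_{l-1}}{f_l+\lambda_if_{l-1}}=\frac{\lambda_if_{l-1}}{e_l(\lambda')}.
$$
Summing over $i\ge2$ gives $m-1-D(t_k)\le l$.
\end{proof}

\begin{lem}\label{three}
For $p\le k<m$,
$$
\Phi_k(\lambda)\le2\,\Phi_{k+1}(\lambda)+\frac1{\lambda_1+\cdots+\lambda_{k+1}}.
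$$
\end{lem}

\begin{proof}
By continuity we may assume $\lambda_1>0$. As $\Phi_0(\lambda)=1/\lambda_1$, we may also assume $k\ge1$. Put $x_i=1/\lambda_{i+1}$ for $i<m$ and $E_j=e_j(x)$. Then $t_k=E_k/E_{k-1}$ and $t_{k+1}=E_{k+1}/E_k$. Comparing coefficients of $s^{2k}$ in $\prod(1-x_i^2s^2)=\prod(1+x_is)\prod(1-x_is)$ gives
$$
e_k(x_1^2,\ldots,x_{m-1}^2)=E_k^2+2\sum_{j\ge1}(-1)^jE_{k-j}E_{k+j}\ge E_k^2-2E_{k-1}E_{k+1},
$$
because $E_{k-j}E_{k+j}$ is nonincreasing in $j\ge0$.

The largest product of $k$ of the $x_i$ is $\pi=x_1\cdots x_k$, so the left side is at most $\pi E_k$. Also $E_{k-1}\ge\pi(\lambda_2+\cdots+\lambda_{k+1})$. Dividing by $E_kE_{k-1}$, we get
$$
t_k\le2t_{k+1}+\frac1{\lambda_2+\cdots+\lambda_{k+1}}.
$$
The function $t\mapsto t/(1+\lambda_1t)$ is increasing and subadditive on $[0,\infty)$. Applying it to this inequality proves the lemma.
\end{proof}

\end{document}
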